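# Efficient Convex Bandits and Parallel Convex Minimization with Õ(√d) Batches via Gaussian Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches of feedback are needed to minimize a convex function in $d$ dimensions. The function takes values in $[0,1]$ on a convex set lying between two known concentric balls whose radii have ratio $\mathrm{poly}(d)$. With exact function values, our randomized algorithm finds an $\varepsilon$-minimizer using $O(\sqrt d\,\mathrm{polylog}(d)\log(1/\varepsilon))$ batches of polynomially many queries. With independent bounded noise, it has regret $\mathrm{poly}(d,\log T)\sqrt T$ using $O(\sqrt d\log^7T)$ batches on a fixed grid. Both versions run in polynomial time given oracle access to the set. When $1/\varepsilon$ or $T$ is a sufficiently large polynomial in $d$, these batch counts match the lower bound of Bubeck, Jiang, Lee, Li and Sidford up to logarithmic factors. This also refutes their conjecture that $d^{1/3}\varepsilon^{-2/3}$ batches are optimal beyond depth $\sqrt d$. The algorithm gradually reshapes a Gaussian exploration distribution, along one matrix direction at a time.

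## 1 Introduction

In a stochastic convex bandit, a learner repeatedly picks an action from a convex set $\mathcal A\subseteq\mathbb R^d$ and observes a noisy value of an unknown convex loss. Its regret is its total loss in excess of that of the best action. If the noise is removed and only the final action is judged, the problem becomes black-box convex minimization.

**Batched Setting.** When experiments are slow but can run side by side, the scarce resource is the number of times the learner waits for results. For linear losses, Hanna, Yang and Fragouli [12] showed that $O(\log\log T)$ batches suffice for $\sqrt T$-type regret, in polynomial time and in any dimension. We ask what becomes of this guarantee when the loss is only convex.

**Large Action Space.** The algorithm of [12] reshapes the action set using estimated gaps, and then finds a well-conditioned exploration basis for the result. Linearity lets it do this without further feedback. With a convex loss, the shape of the near-optimal set is itself unknown, so each adjustment may cost a batch. The difficulty is present even without noise, where it goes back to Nemirovski [19]. At accuracy $1/d$, the methods of [4, 17] use $\tilde O(d)$ batches, while the lower bound of [4] is $\tilde\Omega(\sqrt d)$.

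**Our Contributions.** We show that $\sqrt d$ is the right order. The following hold for bounded convex losses on sets that are round up to a $\mathrm{poly}(d)$ factor.

- With independent bounded noise, an efficient algorithm has regret $\mathrm{poly}(d,\log T)\sqrt T$ using $O(\sqrt d\log^7T)$ batches (Theorem 1).
- With exact values, $O(\sqrt d\,\mathrm{polylog}(d)\log(1/\varepsilon))$ batches of polynomially many queries give an $\varepsilon$-minimizer (Theorem 2).
- Consequently, a submodular function on $n$ elements with polynomially bounded integer values can be minimized in $\tilde O(\sqrt n)$ batches of polynomially many queries (Corollary 1).

Theorem 3 gives the matching lower bound for the first two results. It adapts [4], and we include a short proof for completeness.

Two observations drive the upper bounds. First, if two Gaussians have nearby covariances and small Bregman divergence under the smoothed loss, then their smoothed Hessians are close in Schatten 4-norm. Their means may be far apart. Second, when the Gaussian's shape changes along a single direction, we can follow its optimal mean over such a distance in polylogarithmically many batches.

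**Related Work.** Regret $\mathrm{poly}(d)\sqrt T$ for stochastic convex bandits goes back to [2]. Sequential algorithms now reach $\tilde O(d^{3/2}\sqrt T)$ [15, 10, 3]. Our regret has a larger power of $d$, since our aim is the number of batches.

**Batched algorithms.** Doubly logarithmic batch counts are known for finitely many arms [11] and for linear bandits with i.i.d. contexts [20, 22, 12, 21].

**Parallel convex optimization.** Nemirovski [19] proved a lower bound of order $d^{1/3}$, and [4] raised it to $\sqrt d$, both up to logarithms. For Lipschitz functions on the ball, smoothing gives $O(d^{1/4}/\varepsilon)$ batches [9]. Acceleration improves this to $\tilde O(d^{1/3}\varepsilon^{-2/3})$ [4, 5], which [4] conjectured to be optimal beyond depth $\sqrt d$. For submodular functions with integer values bounded by $U$, earlier bounds include $\tilde O(n)$ batches [17] and $\tilde O(n^{1/3}U^{2/3})$ batches [6].

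**Techniques we build on.** The schedule $1+1/\sqrt d$ comes from interior point methods and simulated annealing [14, 1]. Our centering conditions relax the optimality conditions of Gaussian variational inference [7]. Stability of Gaussian-smoothed Hessians is used in [15, 13], and our extension of the loss follows [10]. Exponential potentials for approximate centrality appear in [16, 8], and the matrix hyperbolic cosine in [23].

Table 1 in App. A compares the bounds.

## 2 Model and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal B_r$ for the centered ball of radius $r$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. Also $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}(A)=(A+A^\top)/2$. Throughout, $g\sim N(0,I)$, and $C$ denotes a universal constant. The notation $\tilde O$ hides logarithmic factors. Running times count real arithmetic operations.

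**Assumption 1.** *The set $\mathcal A$ is compact and convex, with $\mathcal B_r\subseteq\mathcal A\subseteq\mathcal B_1$ for a known $r$. The loss $f:\mathcal A\to[0,1]$ is convex and continuous.*

By John's theorem, every convex body has an affine image with $r\ge1/d$. We write $f^\star=\min f$.

**Convex Bandits.** In round $t$ the learner plays $a_t\in\mathcal A$ and receives an independent draw $y_t\in[-2,2]$. The law of $y_t$ depends only on $a_t$ and has mean $f(a_t)$. The regret is $R_T=\sum_{t\le T}(f(a_t)-f^\star)$.

**Batched Setting.** All actions of a batch are chosen before any of its observations is revealed. The grid is *fixed* if the batch lengths do not depend on the data.

**Assumption 2.** *(Used for the bandit only.) The gauge $p(x)=\inf\{t>0:x\in t\mathcal A\}$ can be evaluated in polynomial time.*

## 3 Efficient Batched Algorithm for Convex Bandits

### 3.1 Main Result

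**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge2$ and $\delta\in(0,1/2)$, there is an algorithm that uses $O(\sqrt d\log^7T)$ batches on a fixed grid and satisfies*
$$R_T=\tilde O\big(d^{7/2}\sqrt T/r\big)\quad\text{with probability at least }1-\delta.$$
*Its running time is polynomial in $d$, $T$ and $\log(1/\delta)$.*

Section 3.2 describes the core of the algorithm and Section 3.3 outlines the analysis. The proof is completed in App. F.

### 3.2 GaussPath (Algorithm 1) Description

**Intuition.** We explore with a Gaussian $\mu+Sg$. We want $\mu$ to minimize the smoothed loss, and we want the smoothed Hessian, in the coordinates of $g$, to be close to $I/\beta$. These two conditions make the expected excess loss $O(d/\beta)$. The task is therefore to increase $\beta$ while preserving them.

Multiplying $\beta$ by about $1+1/\sqrt d$ perturbs the normalized Hessian by about one unit of Frobenius norm. We correct only the component along one direction, chosen by a potential function. This correction may disturb the other components by much more than one unit of Frobenius norm. The disturbance is small in Schatten 4-norm, however, and that is all the potential needs.

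**Extending the loss.** Fix $\tau\in(0,1/2]$. Let $\pi(x)=\max\{1,p(x)/(1-\tau)\}$ and
$$h(x)=\pi(x)f\!\Big(\frac{x}{\pi(x)}\Big)+\frac{\pi(x)-1}{\tau}+\frac\tau2\|x\|^2,\qquad h^\star=\min_{\mathbb R^d} h. \tag{1}$$

**Lemma 1.** *The function $h(x)-\frac\tau2\|x\|^2$ is convex and $L$-Lipschitz, with $L=4/(\tau r)$. We have $f^\star\le h^\star\le f^\star+2\tau$, and $f\le h$ on $\mathcal A$. For every $x$,*
$$h(x)\ge f(x/\pi(x))+(\pi(x)-1)/\tau. \tag{2}$$

The proof is in App. B.

**Probes.** For invertible $S$, let $F(\mu,S)=\mathbb E\,h(\mu+Sg)$, and let $\mu(S)$ be the unique minimizer of $F(\cdot,S)$. Define
$$u_\beta(\mu,S)=\beta\,\mathbb E[h(\mu+Sg)\,g],\qquad H_\beta(\mu,S)=\beta\,\mathbb E[h(\mu+Sg)(gg^\top-I)].$$
These are the gradient and Hessian of $m\mapsto\beta F(\mu+Sm,S)$ at $0$.

A *probe* of $(\mu,S)$ at level $\beta$ returns a vector $\hat u$ and a symmetric matrix $\hat H$. The answer is *accurate* if $\|\hat u-u_\beta\|\le\eta$ and $\|\hat H-H_\beta\|_F\le\eta$, with $\eta$ as in (3). The probe is *valid* if
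$$F(\mu,S)\le h^\star+2d/\beta.$$
Only valid probes need accurate answers. A *wave* is a set of probes issued in parallel.

**Parameters.** Given a target level $\bar\beta\ge1$, set
$$\ell=\log\frac{10dL\bar\beta}{\tau},\quad \kappa=20\ell,\quad \rho=\frac1{200\kappa^3},\quad \eta=\frac{\rho}{1000\kappa\sqrt d},\quad \gamma=\frac{\rho}{40\sqrt d}. \tag{3}$$
Let $J$ be the least power of two that is at least $\kappa d^{1/4}$. Note that $\ell\ge\log(160d)$, so $\kappa\ge100$.

---
**Algorithm 1 [GaussPath]**

1. Set $\beta=\tau\eta^2/L^2$, $\mu=0$, $S=(\beta\tau)^{-1/2}I$ and $\hat H=I$.
2. **while** $\beta<\bar\beta$ **do**
3. &emsp;Let $W=\sinh(\kappa(\hat H-I))$ and $P=W/\|W\|_F$. If $W=0$, take $P=I/\sqrt d$.
4. &emsp;$(\mu,S,\hat H)\leftarrow\mathrm{Reshape}(\beta,\mu,S,\hat H,P)$.
5. &emsp;$\beta\leftarrow(1+\gamma)\beta$ and $\hat H\leftarrow(1+\gamma)\hat H$.
6. **return** $(\beta,\mu,S)$.
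---

**The Reshape Algorithm.** Algorithm 2 moves $S$ along $-P$ until the Hessian has decreased enough in direction $P$. The optimal mean may travel many standard deviations during this move. We follow it by doubling: once we know the mean for one step size, linear extrapolation nearly gives the mean for steps up to twice as large.

---
**Algorithm 2 [Reshape]**

1. Let $S_j=S(I-(j\rho/J)P)$ for $j=1,\dots,J$.
2. **for** $n=1,2,4,\dots,J$ **do**
3. &emsp;**for** all integers $j\in(n/2,n]$, in parallel, **do**
4. &emsp;&emsp;Set $\mu_j=\mu$ if $n=1$, and $\mu_j=\mu+(2j/n)(\mu_{n/2}-\mu)$ otherwise.
5. &emsp;&emsp;Repeat $\lceil\log_4(1/\eta)\rceil$ times: probe $(\mu_j,S_j)$ and set $\mu_j\leftarrow\mu_j-S_j\hat u$.
6. &emsp;&emsp;Probe $(\mu_j,S_j)$ once more, and call the returned matrix $\hat H_j$.
7. &emsp;If some such $j$ has $\langle P,\hat H-\hat H_j\rangle\ge\rho/10$, **return** $(\mu_j,S_j,\hat H_j)$ for the smallest one.
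8. **return** $(\mu_J,S_J,\hat H_J)$.
---

### 3.3 Proof Outline for Theorem 1

Let $\Pi(X)=\operatorname{tr}\cosh(\kappa(X-I))$. A state $(\beta,\mu,S,\hat H)$ with $\beta\le2\bar\beta$ is *centered* if
$$\|S^{-1}(\mu-\mu(S))\|\le2\eta,\qquad \|\hat H-H_\beta(\mu(S),S)\|_F\le\frac\rho{50},\qquad \Pi(\hat H)\le4d. \tag{4}$$
Fix a centered state. For $m\in\mathbb R^d$ and symmetric $A$, define
$$\phi(z)=\beta h(\mu(S)+Sz),\qquad G(m,A)=\mathbb E\,\phi(m+(I+A)g).$$
The function $G$ is jointly convex, and it is smooth where $I+A$ is invertible. Let $Q(m,A)=\nabla_m^2G(m,A)$ and $H=Q(0,0)=H_\beta(\mu(S),S)$. By (4), $\|\hat H-I\|\le\log(8d)/\kappa\le1/20$, so $\|H-I\|\le0.06$.

Gaussian integration by parts gives $\nabla_AG=Q+\operatorname{sym}(QA)$. Since $\nabla_mG(0,0)=0$, the Bregman divergence from the origin and its $A$-gradient are
$$D(m,A)=G(m,A)-G(0,0)-\langle H,A\rangle\ge0,\qquad \Gamma=Q+\operatorname{sym}(QA)-H.$$
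The next two lemmas are proved in App. C.

**Lemma 2.** *Let $\|A\|_F\le\rho$ and $b=1+\|Q(m,A)\|$. Let $B$ be symmetric, with $\xi=\|m'\|+\|B\|_F\le1/\kappa$. Then*
$$\|Q(m+m',A+B)-Q(m,A)\|\le2\kappa b\,\xi, \tag{5}$$
$$D(m,A+B)\le D(m,A)+\langle\Gamma(m,A),B\rangle+2\kappa b\,\|B\|_1\|B\|_F. \tag{6}$$

**Lemma 3.** *If $\|A\|_F\le\rho$ and $D(m,A)\le\rho^2$, then $Q=Q(m,A)$ satisfies*
$$\|Q-I\|\le0.07,\qquad \|(I+A)Q(I+A)-H\|_4\le1.1\,\kappa\rho.$$

Lemma 3 assumes no bound on $\|m\|$, which is what allows long moves of the mean. In App. D we use it to analyze Algorithm 2.

**Lemma 4.** *Let $P$ be symmetric with $\|P\|_F=1$, and suppose valid probes are answered accurately. From a centered state, Reshape returns $(\mu',S',\hat H')$ with*
$$\|S'^{-1}(\mu'-\mu(S'))\|\le2\eta,\qquad \|\hat H'-H_\beta(\mu(S'),S')\|_F\le\rho/100,$$
$$\langle P,\hat H'-\hat H\rangle\le-\rho/10,\qquad \|\hat H'-\hat H\|_4\le1.5\,\kappa\rho.$$

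The last two bounds control the first-order and second-order changes of $\Pi$. In App. E we deduce that every state is centered, which gives the following.

**Proposition 1.** *Algorithm 1 uses $O(\sqrt d\,\ell^6)$ waves of at most $J$ probes, and it ends with $\beta\in[\bar\beta,2\bar\beta]$. Suppose valid probes are answered accurately. Then, each time line 2 is reached:*

1. *the pair $(\mu,S)$ is valid at level $\beta$;*
2. *every $x$ with $h(x)\le h^\star+2$ satisfies $\|S^{-1}(x-\mu)\|\le100\kappa(\beta+d)$.*

To obtain Theorem 1, we screen each wave by successive elimination. Every surviving probe then costs $O(d/\beta)$ regret per pull, and a valid one needs $\mathrm{poly}(d/r)(1+\beta)^2$ pulls, up to logarithms.

## 4 Algorithm for Parallel Convex Minimization

In this section a query $x$ returns $f(x)$ if $x\in\mathcal A$, and "infeasible" otherwise. No gradients are used, and $\mathcal A$ need not be known.

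**Theorem 2.** *Under Assumption 1, let $\varepsilon,\delta\in(0,1/2)$ and $N=\lceil\log_2(1/\varepsilon)\rceil$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $x\in\mathcal A$ with $f(x)\le f^\star+\varepsilon$. It uses*
$$O\big(\sqrt d\,\log^7(2d/r)\,\log(1/\varepsilon)\big)$$
*batches. Each batch takes $\mathrm{poly}(d/r)\log(2N/\delta)$ queries and time.*

The algorithm runs GaussPath to constant accuracy. The final Gaussian supplies coordinates in which a lower sublevel set is round, and we restart on that set. The proofs of Theorem 2 and of the next corollary are in App. G.

**Corollary 1.** *A submodular function on $n\ge2$ elements with integer values in $[-U,U]$, $U\ge1$, can be minimized with probability at least $0.99$ in $O(\sqrt n\log^7(n)\log(2U))$ batches of $\mathrm{poly}(n,\log U)$ value queries.*

The following adaptation of [4] is proved in App. H.

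**Theorem 3.** *Let $\mathcal A=\mathcal B_1$ and $M+1\le\frac14\sqrt{d/\log(4dT)}$. Consider a randomized algorithm that plays at most $T$ actions in $M$ batches of adaptively chosen lengths, and sees exact losses. There is an $f$ satisfying Assumption 1 such that, with probability at least $1/2$, every action played has $f(a_t)-f^\star\ge d^{-1/4}/3$.*

Such an algorithm has expected regret at least $Td^{-1/4}/6$ over $T$ rounds. Hence any fixed regret bound $\mathrm{poly}(d,\log T)\sqrt T$ requires $\Omega(\sqrt{d/\log d})$ batches when $T$ is a sufficiently large polynomial in $d$.

For minimization, count the output as one more query in one more batch. With $\mathrm{poly}(d)$ queries and $d^{-O(1)}\le\varepsilon\le d^{-1/4}/4$, the optimal number of batches on the ball is therefore $\tilde\Theta(\sqrt d)$.

## 5 Conclusion

For horizons and inverse accuracies that are sufficiently large polynomials in $d$, convex bandits and convex minimization need $\tilde\Theta(\sqrt d)$ batches in the worst case, and polynomial time suffices. We have not optimized the logarithmic factors or the power of $d$ in the regret. The analysis does not cover contexts or adversarial losses.

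## A Comparison with related work

| Method | Batches, up to logarithmic factors |
|---|---|
| Subgradient descent | $\varepsilon^{-2}$ |
| Randomized smoothing [9] | $d^{1/4}/\varepsilon$ |
| Accelerated smoothing [4, 5] | $d^{1/3}\varepsilon^{-2/3}$ |
| Cutting planes [17] | $d$ |
| **Theorem 2** | $\sqrt d$ |
| Lower bound [4] | $\min\{\varepsilon^{-2},\sqrt d\}$ |

Table 1: Minimizing a 1-Lipschitz convex function on $\mathcal B_1$ to accuracy $\varepsilon\ge d^{-O(1)}$, with $\mathrm{poly}(d)$ queries per batch.

## B Proof of Lemma 1: extension of the loss

The function $\Psi(x,t)=tf(x/t)+(t-1)/\tau$ is jointly convex on $\{t>0,\ t\ge p(x)\}$. If $t\ge\pi(x)$, then $(1-\tau)t\ge p(x)$ and
$$\Psi(x,t)-\Psi(x,(1-\tau)t)\ge-(1-\tau)t+t\ge0.$$
By convexity, $\Psi(x,\cdot)$ is nondecreasing on $[\pi(x),\infty)$. Its slope there is at most $2/\tau$, because $\Psi(x,t)\le2t/\tau$.

It follows that $h(x)-\frac\tau2\|x\|^2=\min_{t\ge\pi(x)}\Psi(x,t)$. This is a partial minimum over a convex set, so it is convex. It is at most $(2/\tau)(1+2\|x\|/r)$, and a convex function with this growth is $L$-Lipschitz.

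Inequality (2) holds because $\pi\ge1$ and $f\ge0$. It gives $h^\star\ge f^\star$. If $x^\star$ minimizes $f$, then $h((1-\tau)x^\star)\le f^\star+\tau+\tau/2$.

Finally, let $x\in\mathcal A$ and $\alpha=(\pi(x)-1)(1-\tau)/\tau\in[0,1]$. Then
$$x=(1-\alpha)\frac{x}{\pi(x)}+\alpha\frac{x}{(1-\tau)\pi(x)},$$
and both points on the right lie in $\mathcal A$. Hence $f(x)\le f(x/\pi(x))+\alpha\le h(x)$. ∎

## C Proofs of Lemmas 2 and 3: stability of the Hessian

We use two standard facts.

- Convolving a $K$-Lipschitz function with $N(0,\sigma^2I)$ gives a Hessian of norm at most $K/\sigma$.
- Gaussian hypercontractivity: if $q$ is a polynomial of degree at most two and $\ell\ge2$, then $\|q(g)\|_{L^\ell}\le(\ell-1)\|q(g)\|_{L^2}$.

*Proof of Lemma 2.* The quadratic term in (1) gives $\beta\tau S^\top S\preceq H\preceq2I$. Let $\tilde\phi$ be the convolution of $\phi$ with $N(0,I/2)$. Since $\beta\le2\bar\beta$,
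$$0\preceq\nabla^2\tilde\phi\preceq(\sqrt2\,\beta L\|S\|+2)I\preceq e^\ell I.$$

For $t\in[0,1]$, let $m_t=m+tm'$, $A_t=A+tB$ and $Q_t=Q(m_t,A_t)$. Since $\|A_t\|\le1/10$, the matrix $\Sigma_t=(I+A_t)^2-I/2$ satisfies $\Sigma_t\succeq0.31I$ and $\|\dot\Sigma_t\|_F\le2.2\|B\|_F$.

Fix a unit vector $v$. Then $v^\top Q_tv=\mathbb EZ$, where
$$Z=v^\top\nabla^2\tilde\phi(m_t+\Sigma_t^{1/2}g)\,v\in[0,e^\ell].$$
Differentiating the Gaussian density gives $v^\top\dot Q_tv=\mathbb E[Zq(g)]$, where
$$q(g)=\langle\Sigma_t^{-1/2}m',g\rangle+\tfrac12\big\langle\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2},\,gg^\top-I\big\rangle.$$
The bounds on $\Sigma_t$ give $\|q\|_{L^2}\le6\xi$. By Hölder's inequality and hypercontractivity,
$$|v^\top\dot Q_tv|\le(\mathbb EZ)^{1-1/\ell}\cdot e\cdot6\ell\xi\le\kappa\xi\,(1+v^\top Q_tv). \tag{7}$$
So $1+v^\top Q_tv$ changes by a factor of at most $e^{\kappa\xi}$ along the segment. Since $\kappa\xi\le1$, this proves (5) and shows that $1+\|Q_t\|\le eb$.

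For (6), take $m'=0$. By (7),
$$\frac{d^2}{dt^2}G(m,A_t)=\operatorname{tr}\big(B\dot Q_t(I+A_t)\big)+\operatorname{tr}(BQ_tB)\le(1.1\kappa+1)\,eb\,\|B\|_1\|B\|_F.$$
The right side is at most $4\kappa b\|B\|_1\|B\|_F$, and Taylor's theorem gives (6). ∎

*Proof of Lemma 3.* Let $b=1+\|Q\|$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the absolute eigenvalues of $\Gamma=\Gamma(m,A)$. Fix $k$. Let $B$ be the sum of the rank-one eigenprojections for $\sigma_1,\dots,\sigma_k$, each multiplied by the sign of its eigenvalue (by $1$ for a zero eigenvalue). Then
$$\|B\|_1=k,\qquad\|B\|_F=\sqrt k,\qquad\langle\Gamma,B\rangle\ge k\sigma_k.$$
Apply (6) to $-tB$ with $t=\rho\kappa^{-1/2}k^{-3/4}$. Since $D$ is nonnegative,
$$0\le D(m,A-tB)\le\rho^2-tk\sigma_k+2b\rho^2.$$
Therefore
$$\sigma_k\le3b\rho\sqrt\kappa\;k^{-1/4}. \tag{8}$$

Taking $k=1$ gives $\|Q-H\|\le\sigma_1+b\rho\le4b\rho\sqrt\kappa\le b/1000$. As $\|H-I\|\le0.06$, we obtain $b\le2.1$ and then $\|Q-I\|\le0.07$.

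Summing the fourth powers in (8), and using $\sum_{k\le d}1/k\le\ell$, gives $\|\Gamma\|_4\le7\rho\sqrt\kappa\,\ell^{1/4}\le1.05\kappa\rho$. Finally,
$$(I+A)Q(I+A)-H=\Gamma+\operatorname{sym}(QA)+AQA, \tag{9}$$
and the last two terms have total Frobenius norm at most $2\rho\le0.02\kappa\rho$. ∎

## D Proof of Lemma 4: following the mean

We represent the point $\mu(S)+Sm$ by its coordinate $m$. For $s\in[0,\rho]$, let $m(s)$ minimize $D(\cdot,-sP)$, and let $\psi(s)$ be the minimum value. Then $m(s)$ represents $\mu(S(I-sP))$. The normalized Hessian at that Gaussian is
$$H^{(s)}=(I-sP)\,Q(m(s),-sP)\,(I-sP).$$
Call $s$ *reachable* if $\psi(s)\le\rho^2$. Let $\omega=1/(40\kappa)$. We first prove five facts about a reachable $s$.

**(a) Conditioning.** By Lemma 3 and (5), $\|Q(m,-sP)-I\|\le1/5$ whenever $\|m-m(s)\|\le\omega$.

**(b) Localization.** If $D(m,-sP)\le\rho^2$, then $\|m-m(s)\|\le2\rho$.

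Indeed, (a) gives $D(\cdot,-sP)\ge1.6\rho^2$ on the sphere of radius $2\rho$ about $m(s)$. The sublevel set is convex, contains $m(s)$, and misses this sphere.

**(c) Validity.** A probe with shape $S(I-sP)$ and coordinate $m$ is valid if $\|m-m(s)\|\le\omega$.

The inequality $D(z,-I)\ge0$ says that $G(0,0)\le\phi(z)+\operatorname{tr}H$ for every $z$. Hence $G(0,0)\le\beta h^\star+1.06d$. By (a),
$$G(m,-sP)\le G(0,0)+\rho\|H\|_F+\rho^2+\omega^2\le\beta h^\star+2d.$$

**(d) Convergence.** Suppose line 5 of Algorithm 2 starts within $\omega$ of $m(s)$. An accurate probe replaces $m$ by $m-(I-sP)^2\nabla_mG(m,-sP)$, up to an error of norm $1.1\eta$. By (a),
$$\|m_{\rm new}-m(s)\|\le\tfrac14\|m-m(s)\|+1.1\eta.$$
So the iterates stay within $\omega$ of $m(s)$, and all their probes are valid by (c). The final distance is at most $1.75\eta$, which is at most $2\eta$ in the coordinates of $S(I-sP)$. By (5), the matrix returned in line 6 is within $10\kappa\sqrt d\,\eta=\rho/100$ of $H^{(s)}$ in Frobenius norm.

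**(e) Slope.** Let $\chi(s)=-\langle P,\Gamma(m(s),-sP)\rangle$. The $m$-gradient of $D$ vanishes at $(m(s),-sP)$. Convexity and $D(0,0)=0$ therefore give $\psi(s)\le s\chi(s)$. Together with $\chi(0)=0$, this shows $\chi(s)\ge0$. By (9) and Lemma 3,
$$\langle P,H-H^{(s)}\rangle\ge\chi(s)+0.93s-1.07s^2\ge\chi(s)+s/2. \tag{10}$$

Now let $s_j=j\rho/J$. We prove the following by induction on $j\ge1$.

**Claim.** *If indices $1,\dots,j-1$ all fail the test in line 7, then $j\le J$, the step $s_j$ is reachable, and $\mu_j$ starts within $\omega$ of $m(s_j)$.*

Write $s=s_{j-1}$. If $j=1$, then $s=\chi(s)=0$. Otherwise, combine the failed test at $j-1$ with (4), (d) and (10). In both cases,
$$\chi(s)+s/2\le\frac\rho{10}+\frac\rho{50}+\frac\rho{100}\le\frac\rho5.$$
Thus $s<\rho$, so $j\le J$. By (6), (e) and $\|P\|_1\le\sqrt d$,
$$D(m(s),-s_jP)\le s_j\chi(s)+5\kappa\sqrt d\,\rho^2/J^2\le\rho^2. \tag{11}$$
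Hence $s_j$ is reachable.

It remains to check the starting point. For $j=1$, (11) and (b) give $\|m(s_1)\|\le2\rho$, while the coordinate of $\mu$ has norm at most $2\eta$.

For $j>1$, let $i$ be the power of two with $i<j\le2i$. By convexity,
$$D\big(\tfrac ij\,m(s_j),-s_iP\big)\le\tfrac ij\,\psi(s_j)\le\rho^2.$$
Applying (b) at $s_i$ gives $\|m(s_j)-\frac ji\,m(s_i)\|\le4\rho$. By (4) and (d), the starting point in line 4 is within $6\eta$ of $\frac ji\,m(s_i)$. Its distance to $m(s_j)$ is therefore at most $5\rho\le\omega$. This proves the claim.

The claim shows that some index passes the test, and that the first such index is reachable. The algorithm returns this index, whatever the answers at larger indices may be. Fact (d) gives the first two conclusions of the lemma, and the test gives the third. The fourth follows from Lemma 3, since $1.1\kappa\rho+\rho/50+\rho/100\le1.5\kappa\rho$. ∎

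## E Proof of Proposition 1: the potential argument

**Counting waves.** The loop runs $O(\ell/\gamma)=O(\sqrt d\,\ell^4)$ times. Each call to Reshape uses $O(\log J\cdot\log(1/\eta))=O(\ell^2)$ waves.

**The initial state is centered.** Initially, $\beta h(Sz)$ is $\|z\|^2/2$ plus an $\eta$-Lipschitz convex function. So $\|S^{-1}\mu(S)\|\le\eta$ and $\|H-I\|_F\le\sqrt d\,\eta$. Also $\Pi(I)=d$.

**Centering is preserved.** Let $\hat H'$ be the output of Reshape. Lemma 4 gives the first two conditions of (4) for the next state, because $\mu(S')$ does not depend on $\beta$ and $H_\beta$ is linear in $\beta$.

For the third condition, let $E=(1+\gamma)\hat H'-\hat H$. Since $\|\hat H'\|\le2$, we have $\|\gamma\hat H'\|_F\le\rho/20$. By Lemma 4,
$$\langle P,E\rangle\le-\rho/20,\qquad\|E\|_4\le2\kappa\rho.$$
In particular $\kappa\|E\|\le1$.

For symmetric $X,Y$, the Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. Also $e^Y\preceq I+Y+Y^2$ when $\|Y\|\le1$. Apply these to $X=\pm\kappa(\hat H-I)$ and $Y=\pm\kappa E$, and average. With $V=\cosh(\kappa(\hat H-I))$, we get
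$$\Pi(\hat H+E)-\Pi(\hat H)\le\kappa\langle W,E\rangle+\kappa^2\langle V,E^2\rangle\le-\frac{\kappa\rho}{20}\|W\|_F+4\kappa^4\rho^2\|V\|_F. \tag{12}$$
The last step uses $\|E^2\|_F=\|E\|_4^2$. Note that $\|V\|_F^2=d+\|W\|_F^2$.

- If $\|W\|_F\ge\sqrt d$, then $\|V\|_F\le\sqrt2\|W\|_F$. Since $4\sqrt2\,\kappa^3\rho<1/20$, the right side of (12) is negative.
- Otherwise $\Pi(\hat H)\le\sqrt d\,\|V\|_F\le\sqrt2\,d$. Each eigenvalue moves by at most $1/\kappa$, so $\Pi(\hat H+E)\le e\sqrt2\,d\le4d$.

Thus every state is centered.

**The two conclusions.** The first is fact (c) of App. D with $s=0$.

For the second, let $z=S^{-1}(x-\mu(S))$, and assume $\|z\|\ge\omega$, since otherwise there is nothing to prove. Put $m=\omega z/\|z\|$. By fact (a),
$$\langle\nabla_mG(m,0),z-m\rangle\ge0.8\,\omega(\|z\|-\omega),\qquad\operatorname{tr}Q(m,0)\le1.2d.$$
Linearizing the convex function $G$ at $(m,0)$ gives
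$$\beta h(x)=G(z,-I)\ge\beta h^\star+0.8\,\omega(\|z\|-\omega)-1.2d.$$
If $h(x)\le h^\star+2$, then $\|z\|\le\omega+50\kappa(2\beta+1.2d)$. Adding $2\eta$ completes the proof. ∎

## F Proof of Theorem 1: regret analysis

**Moments of a valid probe.** Let $X=\mu+Sg$ for a valid probe. By (2), $h(x)\ge\|x\|-1$, and $h^\star\le h(0)\le1$. Hence $\mathbb E\|X\|\le2+2d/\beta$. We also have $\|\mu\|\le\mathbb E\|X\|$, $\|S\|\le2\,\mathbb E\|X\|$ and $\pi(x)\le1+2\|x\|/r$. Therefore
$$\beta\|X\|\le\beta\pi(X)\le C(\beta+d)(1+\|g\|)/r. \tag{13}$$

We also use the following property of the coordinatewise median-of-means estimator. Given $n$ independent copies of a random vector $Z\in\mathbb R^k$, with $n\ge C\log(k/\delta')$, its squared error is at most $C\,\mathbb E\|Z\|^2\log(k/\delta')/n$ with probability $1-\delta'$.

**The algorithm.** If $T\le d^7/r^2$, a single batch already gives $R_T\le T\le d^{7/2}\sqrt T/r$. Otherwise set
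$$\bar\beta=r\sqrt T/d^{5/2}>d,\qquad\tau=1/(2\bar\beta).$$
Then $\ell=O(\log T)$. Run Algorithm 1, and play $\mu/\pi(\mu)$ in all remaining rounds. If the horizon ends earlier, we analyze the untruncated run, which can only increase the regret.

To *pull* a pair $(\mu,S)$, draw $X=\mu+Sg$ and play $X/\pi(X)$. Let $\Delta\in[0,1]$ be the expected regret of one pull. By Lemma 1, a valid pair has
$$\Delta\le2d/\beta+2\tau\le4d/\beta.$$
Each wave is implemented in two parts.

**Screening.** Use the current pair of Algorithm 1, which is valid, as a reference. For $i=1,\dots,\lceil\log_2\beta\rceil$, use one batch to pull the reference and each surviving probe $\tilde O(4^i)$ times. This part is empty if $\beta\le1$. By Hoeffding's inequality, all mean losses in stage $i$ are estimated within $2^{-i}$.

Drop a probe if its estimate exceeds that of the reference by more than $2\cdot2^{-i}+4d/\beta$. No valid probe is dropped, and a survivor of stage $i$ has $\Delta\le4\cdot2^{-i}+8d/\beta$. So screening costs $\tilde O(d\beta)$ regret per probe, and the final survivors have
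$$\Delta\le\min\{1,12d/\beta\}\le\frac{24d}{\beta+d}.$$
Dropped probes receive arbitrary answers.

**Estimation.** The last two terms of (1) are known functions. Their contributions to $(u_\beta,H_\beta)$ can be estimated by simulation, without pulls. By (13), this takes polynomial time for a valid probe.

For the first term of (1), a pull with observation $y$ gives the unbiased estimate
$$\beta\,\pi(X)\,y\cdot(g,\ gg^\top-I).$$
By (13), its second moment is $O((\beta+d)^2d^3/r^2)$ for a valid probe. One batch with $\tilde O((\beta+d)^2d^4/r^2)$ pulls per survivor therefore makes all valid probes accurate, by median-of-means. The cost is $\tilde O(\bar\beta d^5/r^2)$ regret per probe.

**Totals.** There are $\tilde O(d^{3/4})$ probes. We choose the logarithmic factors so that all screening and estimation events hold together with probability $1-\delta/2$. On that event, exploration costs
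$$\tilde O(d^6\bar\beta/r^2)=\tilde O(d^{7/2}\sqrt T/r).$$
For the final action, (2) and Jensen's inequality give $f(\mu/\pi(\mu))\le h(\mu)\le F(\mu,S)$. Playing it costs at most $4dT/\bar\beta=4d^{7/2}\sqrt T/r$. Azuma's inequality bounds the difference between the realized regret and the sum of the expected costs by $O(\sqrt{T\log(1/\delta)})$, with probability $1-\delta/2$.

Each wave uses $O(\ell)$ batches, for $O(\sqrt d\log^7T)$ in total.

To fix the grid, pad every call to Reshape to its maximum number of waves, and pad every wave to $J$ probes. Give the extra pulls, and those of dropped probes, to the reference pair. The bounds above still apply. The levels $\beta$ are deterministic, so the batch lengths are too. ∎

## G Proofs of Theorem 2 and Corollary 1: exact values

Decrease $r$, if needed, so that $r\le c/d^2$ for a small universal constant $c$. This changes $\log(2d/r)$ by at most a constant factor. One *phase* runs Algorithm 1 with $\tau=1/100$ and $\bar\beta=200d$, so that $\ell=O(\log(2d/r))$.

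**Implementing a wave.** We know that $\|x\|\le p(x)\le\|x\|/r$. Bisection with feasibility queries finds $t\in[\pi(x),(1+\zeta)\pi(x)]$ in $O(\log(1/(r\zeta)))$ batches. One more query gives $f(x/t)$. By the slope bound in App. B, this determines $h(x)$ within $2\zeta\pi(x)/\tau$.

Consider a valid probe, and estimate $(u_\beta,H_\beta)$ by $\beta h(X)(g,\,gg^\top-I)$, using the approximate value of $h$. By (13), a choice $\zeta=1/\mathrm{poly}(d/r)$ makes the bias at most $\eta/2$. The second moment is $\mathrm{poly}(d/r)$, by (13) and $\beta\ge\tau\eta^2/L^2$.

Median-of-means with $\mathrm{poly}(d/r)\log(2N/\delta)$ parallel samples thus answers all valid probes of all $N$ phases accurately, with probability $1-\delta$. A phase takes $O(\sqrt d\,\ell^7)$ batches.

**A phase rounds a lower sublevel set.** Let $(\mu,S)$ be the output. Proposition 1 and Lemma 1 give $F(\mu,S)\le f^\star+0.03$. In particular, $h(\mu)\le f^\star+0.03$.

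For a unit vector $v$, the function $q(t)=h(\mu+tSv)-f^\star$ is convex and nonnegative. Jensen's inequality gives $\mathbb E\,q(g_1)\le0.03$. By convexity, $q\ge q(1)$ on at least one of $[1,\infty)$ and $(-\infty,1]$. Both have Gaussian measure at least $0.15$, so $q(1)\le0.2$. Hence $h\le f^\star+0.2$ on $\mu+S\mathcal B_1$.

By (2), points of this ellipsoid satisfy $\pi\le1+\tau/5$, so they lie in $\mathcal A$. Using $f\le h$ on $\mathcal A$, we conclude that
$$\mu+S\mathcal B_1\subseteq\mathcal A_1:=\{x\in\mathcal A:f(x)\le f(\mu)+1/4\},\qquad f(\mu)\le f^\star+0.03.$$

On the other hand, every $x\in\mathcal A$ has $h((1-\tau)x)\le h^\star+2$. Proposition 1, with $\beta\le400d$, then bounds the diameter of $S^{-1}\mathcal A$ by $R=10^5\kappa d$. So $\mathcal A_1\subseteq\mu+S\mathcal B_R$.

**Restarting.** Change variables by $x=\mu+RSz$. Replace $\mathcal A$ by $\mathcal A_1$, and replace $f$ by
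$$1+2\big(f-f(\mu)-1/4\big),$$
which takes values in $[0,1]$ on $\mathcal A_1$. The new inner radius is $1/R=\Omega(1/(d\log(2d/r)))$. This is at least $r$ when $c$ is small enough, so Assumption 1 holds again with the same $r$.

One query to the new instance costs one query to the old one. The minimizers are retained, and all gaps are doubled. After $N$ phases, the center of the current set has gap at most $2^{-N}\le\varepsilon$ in the original instance. This proves Theorem 2. ∎

*Proof of Corollary 1.* We use the following properties of the Lovász extension [18].

- It is convex and continuous on $[0,1]^n$, takes values in $[-U,U]$, and has the same minimum as the set function.
- Its value at $x$ is a convex combination of the values of at most $n+1$ threshold sets of $x$. These can be queried in parallel.

After rescaling, Assumption 1 holds with $r=1/\sqrt n$. Theorem 2 with $\varepsilon=1/(4U)$ gives a point whose gap in the original scale is at most $1/2$. Since the values are integers, one of its threshold sets is a minimizer. ∎

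## H Proof of Theorem 3: lower bound

The construction is a variant of the shielded Nemirovski function of [4]. Let $k=M+1$ and $\alpha=1/(2k)$. Let $v_1,\dots,v_k$ be a uniformly random orthonormal system. Define
$$w(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,v_i\rangle|\le\alpha\text{ for all }i\le k\},$$
$$f_0(x)=\max_{i\le k}\{\langle v_i,x\rangle+2\alpha(k-i)\,w(x)\}.$$
Then $f=(f_0+1)/3$ satisfies Assumption 1 on $\mathcal B_1$. At $x^\star=-k^{-1/2}\sum_iv_i$ we have $w(x^\star)\le\alpha\sqrt k$, so $f_0(x^\star)\le-1/(2\sqrt k)$.

For $j\le M$, let $x^\perp$ be the projection of $x$ orthogonal to $v_1,\dots,v_{j-1}$. Call $x$ *$j$-generic* if $|\langle v_i,x\rangle|\le\alpha\|x^\perp\|$ for all $i\ge j$. Let $w_j$ be defined like $w$, with only the constraints $i<j$.

Suppose $x$ is $j$-generic. The program defining $w_j(x)$ has a maximizer $y$ whose projection $y^\perp$ is a nonnegative multiple of $x^\perp$. This maximizer also satisfies the constraints $i\ge j$. Therefore $w(x)=w_j(x)\ge\|x^\perp\|$.

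It follows that $|\langle v_i,x\rangle|\le\alpha w(x)$ for $i\ge j$. So the $j$-th term of $f_0(x)$ is nonnegative and dominates all later terms:
$$f_0(x)=\max_{i\le j}\{\langle v_i,x\rangle+2\alpha(k-i)\,w_j(x)\}\ge0. \tag{14}$$
The middle expression depends only on $v_1,\dots,v_j$.

Consider a surrogate run in which every action of batch $j$ is answered using that expression. The actions of batch $j$ then depend only on the algorithm's randomness and on $v_1,\dots,v_{j-1}$. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $d/2$.

By the spherical cap bound, each action of batch $j$ fails to be $j$-generic with conditional probability at most $2k\,e^{-\alpha^2d/4}$. The expected number of failures is therefore at most
$$2kT\,e^{-d/(16k^2)}\le1/2.$$
If there is no failure, the surrogate run equals the true run. By (14), every action then has gap at least $1/(6\sqrt k)\ge d^{-1/4}/3$. Averaging over the orthonormal system yields a fixed $f$ with the claimed property. ∎
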